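# Joint Signals Determine the Attitude Motion and, up to Scale, the Task-Space Motion of Generic Spatial Free-Floating Manipulators at Zero Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies revolute manipulators on a free-floating base with zero momentum, when the kinematics and dynamics are both unknown and only joint angles, velocities and torques are available. We allow any geometry that has three pairwise nonparallel axes in some posture, and any inertial parameters outside a proper algebraic set. We prove that the joint-space inertia matrix then determines the attitude reaction of the base exactly, and the inertial motion of the end-effector up to one signed scale factor. The physical geometry is determined up to exactly two factors. With exact measurements and no friction, a finite probing phase can therefore replace both the gyroscope and the task-space sensor. Given one signed length and the initial end-effector position, the resulting adaptive controller tracks trajectories in a singularity-free spherical shell exactly after a finite time. An example shows that the exceptional set of inertias cannot be dropped.

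## I. Introduction

Adaptive robot control was first developed for uncertain dynamics [1], [2] and was later extended to uncertain kinematics [3]. Wang [4] showed that the two uncertainties can be handled in separate loops. In these schemes, the price of not knowing the kinematics is a task-space sensor such as a camera.

A manipulator on a free-floating spacecraft poses a harder problem, because every joint motion also moves the base. The end-effector velocity is governed by the generalized Jacobian [5], which depends on the inertias as well as the geometry. The attitude depends on the whole history of the joint motion [6], [7]. Adaptive Jacobian control of such systems accordingly measures the motion of the base in addition to that of the end-effector [8]. Existing identification methods and identifiability theorems also use the base motion as data, and they take the geometry as known [9]–[11]. To our knowledge, it has not been established whether these external measurements are necessary.

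A simple example suggests that they are. Consider two coaxial rotors with inertias $I_0$ and $I_1$, floating freely and joined by a motor. The joint obeys
$$\frac{I_0I_1}{I_0+I_1}\,\ddot q=\tau ,$$
while the base turns at the rate $-I_1\dot q/(I_0+I_1)$. The joint reveals one number, and this number is compatible with every reaction ratio between zero and one. In general the joints see only a Schur complement of the full inertia matrix, from which the six coordinates of the base have been eliminated.

In this paper, we show that the elimination can be undone for almost every spatial manipulator. We consider revolute arms at zero momentum that have three pairwise nonparallel axes in some posture, with inertial parameters outside a proper algebraic set. The results are as follows.

1. The joint-space inertia matrix determines the axis directions and the attitude reaction of the base. It determines the inertial motion of the end-effector, and hence the generalized Jacobian, up to one signed scale factor. The uniqueness is global, and no restriction is placed on the competing robot (Theorem 1).
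2. The physical geometry is determined up to two factors, and both ambiguities occur (Theorem 2). Only one of them affects the end-effector motion, and neither affects the attitude.
3. With exact joint signals and no friction, an adaptive scheme recovers the attitude motion in finite time. Given one signed length and the initial end-effector position, it achieves exact inertial position tracking in a singularity-free shell, with no base sensor and no task-space sensor (Theorem 3).

We emphasize that genericity is required of the inertias only. The parallel and intersecting axes of practical six- and seven-joint arms are allowed. The proof continues the inertia matrix to complex joint angles. Its growth at infinity yields the kinematics, and its poles yield the inertia of the whole system.

## II. Kinematics and Dynamics

Consider rigid bodies $0,\dots,n$, where body $0$ is the base and body $n$ carries the end-effector. Revolute joint $k$ connects bodies $k-1$ and $k$. Its axis is $L_k=p_k+\mathbb Rz_k$, where the point $p_k$ is fixed in both bodies and the unit vector $z_k$ follows the right-hand rule. The *geometry* is the list of oriented axes at $q=0$, so it includes the link lengths, twists, offsets and encoder zeros.

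Each body has a positive definite $4\times4$ moment matrix $\int(y,1)(y,1)^Tdm$. Every positive definite matrix arises in this way, for instance from a solid ellipsoid. We denote the body masses by $m_i$ and their sum by $m$.

No external forces act, and the linear and angular momenta are zero. The center of mass of the system is taken as the origin, and vectors are resolved along axes fixed in the base. Let $\omega_i$ be the inertial angular velocity of body $i$. The kinetic energy of the bodies is given by
$$2T=\omega_0^T\Theta(q)\omega_0+2\omega_0^TH(q)\dot q+\dot q^TM_0(q)\dot q , \tag{1}$$
where $\Theta$ is the positive definite inertia tensor of the locked system. Zero angular momentum means that $T$ is stationary in $\omega_0$. The base attitude $R$, measured from its initial value, therefore satisfies
$$\omega_0=\Omega(q)\dot q,\qquad \Omega=-\Theta^{-1}H,\qquad \dot R=R[\omega_0]_\times,\qquad R(0)=I_3. \tag{2}$$

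The joint motion is governed by [7]
$$M(q)\ddot q+C(q,\dot q)\dot q=\tau,\qquad M=M_0-H^T\Theta^{-1}H+M_r . \tag{3}$$
Here $M_r\ge0$ is an unknown constant diagonal matrix, possibly zero, which is the usual model of reflected rotor inertia. By a *robot* we mean any choice of geometry, moment matrices and $M_r$.

Let $\rho(q)$ be the position of a point of body $n$. Its coordinates along inertial axes satisfy
$$x=R\rho(q),\qquad \dot x=RJ(q)\dot q,\qquad J=\frac{\partial\rho}{\partial q}-[\rho]_\times\Omega , \tag{4}$$
and $RJ$ is the generalized Jacobian. We write $D=\det\Theta$ and use the following three properties.

*Property 1:* The matrix $M$ is periodic, analytic and positive definite. With $C$ defined by the Christoffel symbols, $\dot M-2C$ is skew-symmetric and $\|C\|$ is bounded by a constant times $|\dot q|$.

*Property 2:* Each particle position is a trigonometric polynomial of degree at most one in each angle. Hence $\Theta$, $H$ and $M_0$ have degree at most two in each angle, and $DM$ has degree at most eight.

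The third property is the classical barycentric form [6], [7], [12]. Augment body $i$ by placing the mass of all earlier bodies at $p_i$ and the mass of all later bodies at $p_{i+1}$. Let $g_i$ be the centroid of this augmented body and $S_i$ its central second-moment tensor. Define
$$a_i=p_{i+1}-g_i\ \ (i<n),\qquad b_i=m(g_i-p_i)\ \ (i>0),\qquad A_k=\sum_{i<k}a_i,\qquad B_k=\sum_{i\ge k}b_i .$$
The quantities $a_i$, $b_i$ and $S_i$ are fixed in body $i$. For a symmetric matrix $S$, let $\mathcal K(S)=(\operatorname{tr}S)I_3-S$. The linear map $\mathcal K$ is invertible.

*Property 3:* With $\dot a_i=\omega_i\times a_i$ and $\dot b_i=\omega_i\times b_i$, we have
$$2T=\sum_i\omega_i^T\mathcal K(S_i)\omega_i+2\sum_{i<l}\dot a_i\cdot\dot b_l, \tag{5}$$
$$\Theta=\mathcal K(\Sigma),\qquad \Sigma=\sum_iS_i+\sum_{i<l}\big(a_ib_l^T+b_la_i^T\big), \tag{6}$$
$$p_k=A_k-B_k/m,\qquad g_n=A_n. \tag{7}$$

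*Proof:* For a point $y$ of the robot, let $\phi_i$ equal $y$, $p_i$ or $p_{i+1}$ according as the point belongs to body $i$, to an earlier body or to a later body. Then $y=\sum_i\phi_i-\sum_kp_k$. Subtracting the mass average gives $y=\sum_i(\phi_i-g_i)$, which implies (7).

For $i<l$, the functions $\phi_i-p_{i+1}$ and $\phi_l-p_l$ have disjoint supports. Therefore
$$\int(\phi_i-g_i)(\phi_l-g_l)^Tdm=-m(g_i-p_{i+1})(g_l-p_l)^T=a_ib_l^T.$$
The same calculation applies to the velocities. Expanding $\int|\dot y|^2dm$ and $\int yy^Tdm$ gives (5) and (6). ∎

By (7), body $n$ moves like the last link of an arm that is pivoted at the origin and has the axes $A_k+\mathbb Rz_k$. This arm is the *virtual manipulator* of Vafa and Dubowsky [6].

We also note that any two vectors $y,y'$ fixed in body $i$ satisfy
$$2\,\dot y\cdot\dot y'=\omega_i^T\mathcal K\big(yy'^T+y'y^T\big)\omega_i . \tag{8}$$
A product of two such vectors can thus be absorbed into $S_i$ in (5) and (6) simultaneously.

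## III. Identifiability From Joint Signals

In this section, we determine which robots share a given matrix $M(q)$.

We call a geometry *spatial* if three of its axes are pairwise nonparallel in some posture. This requires $n\ge3$, and it holds whenever the end-effector has three rotational degrees of freedom relative to the base. By analyticity, such postures are dense. The axes $z_1$ and $z_n$ are then also nonparallel on a dense set. Otherwise no intermediate joint could move $z_n$, and all the axes would be parallel.

### A. Expansion at One Joint

Let $\mathrm j=\sqrt{-1}$ and $\zeta_k=e^{\mathrm jq_k}$, and extend the dot product bilinearly to complex vectors. Choose a right-handed orthonormal frame $(e_1,e_2,z_k)$ fixed in body $k-1$, and set $\xi_k=e_1+\mathrm je_2$. Then $\zeta_k^{-1}\xi_k$ is fixed in body $k$, and every vector has the expansion
$$y=\tfrac12(\xi_k\cdot y)\bar\xi_k+\tfrac12(\bar\xi_k\cdot y)\xi_k+(z_k\cdot y)z_k. \tag{9}$$
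Turning the frame about $z_k$ changes only the phase of $\xi_k$. Giving two frames a common first vector therefore shows that
$$|\xi_k\cdot\bar\xi_l|=1+z_k\cdot z_l,\qquad |\xi_k\cdot\xi_l|=1-z_k\cdot z_l. \tag{10}$$

Let $\Sigma_k^L$ and $\Sigma_k^R$ collect the terms of (6) whose indices are all less than $k$ and all at least $k$, respectively. Thus
$$\Sigma=\Sigma_k^L+\Sigma_k^R+A_kB_k^T+B_kA_k^T .$$
Define
$$u_k=\bar\xi_k\cdot A_k,\qquad \sigma_k^L=\bar\xi_k^T\Sigma_k^L\bar\xi_k,\qquad v_k=\zeta_k^{-1}\xi_k\cdot B_k,\qquad \sigma_k^R=\zeta_k^{-2}\xi_k^T\Sigma_k^R\xi_k .$$
The functions $u_k,\sigma_k^L$ depend only on $q_1,\dots,q_{k-1}$. The functions $v_k,\sigma_k^R$ depend only on $q_{k+1},\dots,q_n$.

Now lock every joint except joint $k$. The two resulting rigid parts have angular velocities $w+\eta_Lz_k$ and $w+\eta_Rz_k$, with $w\perp z_k$ and $\eta_R-\eta_L=\dot q_k$. Since $z_k$ is fixed in both parts, (8) lets us absorb the axial components of $A_k$ and $B_k$ into $\Sigma_k^L$ and $\Sigma_k^R$. This does not change $\sigma_k^L$ or $\sigma_k^R$, because $\xi_k\cdot z_k=0$. Equation (5) becomes
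$$2T=w^TPw+2w^T(\nu_L\eta_L+\nu_R\eta_R)+I_L\eta_L^2+I_R\eta_R^2+2h\,\eta_L\eta_R . \tag{11}$$
Here $P$ is the restriction of $\Theta$ to the plane $z_k^\perp$, and $I_L,I_R$ do not depend on $q_k$. The plane vectors $\nu_L,\nu_R$ are fixed in the respective parts. The scalar $h$ is the inner product of the transverse components of $A_k$ and $B_k$, so that
$$2h=u_kv_k\zeta_k+\bar u_k\bar v_k\zeta_k^{-1}.$$

Put
$$Q_L=I_L-\nu_L^TP^{-1}\nu_L,\qquad Q_R=I_R-\nu_R^TP^{-1}\nu_R,\qquad Q=h-\nu_L^TP^{-1}\nu_R .$$
Making (11) stationary, first in $w$ and then in $\eta_L$ with $\dot q_k=1$, yields
$$M_{kk}=M_{r,kk}+\frac{Q_LQ_R-Q^2}{Q_L+Q_R+2Q}. \tag{12}$$
These expressions are rational in $\zeta_k$, which we now allow to be any nonzero complex number.

*Lemma 1:* The determinant $D$ is a Laurent polynomial in $\zeta_k$ with exponents in $[-3,3]$. Its coefficient of $\zeta_k^3$ is
$$\tfrac14\,u_kv_k\big(u_k^2v_k^2-\sigma_k^L\sigma_k^R\big). \tag{13}$$
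Wherever (13) is nonzero, $Q_L$ and $Q_R$ remain bounded as $\zeta_k\to\infty$, and
$$Q=\tfrac12u_kv_k\zeta_k+O(1),\qquad M_{kk}=-\tfrac14u_kv_k\zeta_k+O(1). \tag{14}$$

*Proof:* Drop the index $k$, and let the subscripts $+$ and $-$ denote contraction with $\xi$ and $\bar\xi$. From (6), we have $P_{+-}=2h+\text{const}$ and
$$P_{++}=-\big(\bar\sigma^L+2\bar uv\zeta+\sigma^R\zeta^2\big),\qquad P_{--}=-\big(\sigma^L+2u\bar v\zeta^{-1}+\bar\sigma^R\zeta^{-2}\big).$$
Hence $4\det P=P_{+-}^2-P_{++}P_{--}$ has exponents in $[-2,2]$, and its coefficient of $\zeta^2$ is $u^2v^2-\sigma^L\sigma^R$.

For plane vectors $\nu,\nu'$,
$$4\,\nu^T(\operatorname{adj}P)\nu'=P_{+-}(\nu_+\nu_-'+\nu_-\nu_+')-P_{++}\nu_-\nu_-'-P_{--}\nu_+\nu_+' .$$
If $\nu$ is $\nu_L$ or $\nu_R$, then $\nu_+$ has exponent $0$ or $1$, and $\nu_-$ has exponent $0$ or $-1$. For these vectors the last expression therefore has exponents in $[-2,2]$. The assertions about $D$ follow from
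$$D=(I_L+I_R+2h)\det P-(\nu_L+\nu_R)^T(\operatorname{adj}P)(\nu_L+\nu_R).$$

If (13) is nonzero, then $\det P$ has degree exactly two. The terms $\nu^TP^{-1}\nu'$ in $Q_L,Q_R,Q$ are thus bounded at infinity, and (12) gives (14). ∎

This calculation uses only (5) and (6). It remains valid when the $S_i$ are arbitrary symmetric tensors.

### B. Regular Robots

A robot with spatial geometry is called *regular* if it satisfies the following conditions. Linear independence refers to complex functions of $q$.

- **(R1)** For each $k$, with the other joints locked at zero, $M_{kk}$ has six poles in $\mathbb C\setminus\{0\}$, counted with multiplicity, and $Q_L-Q_R$ is not constant.
- **(R2)** The functions $\sigma_2^L$ and $u_2^2$ are linearly independent, and so are $\sigma_2^R$ and $v_2^2$.
- **(R3)** The constants $\sigma_1^L$ and $\sigma_n^R$ are nonzero, and the functions $\xi_1\cdot(a_1+\dots+a_{n-1})$ and $\xi_1\cdot z_n$ are linearly independent.

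For a fixed geometry, we use $(m_i,g_i,S_i)$, $i=0,\dots,n$, as the inertial parameters, with $g_i$ and $S_i$ expressed in a frame of body $i$. They are related to the moment matrices by an invertible rational map and range over an open subset of $\mathbb R^{10(n+1)}$.

*Lemma 2:* For every spatial geometry, the inertial parameters of the nonregular robots lie in the zero set of a nonzero polynomial. In particular, they form a nowhere dense set of measure zero.

*Proof:* Each requirement follows from the nonvanishing of finitely many polynomials in the parameters. These are leading coefficients, resultants, and minors of Fourier coefficients. It is therefore enough to satisfy each requirement separately at one point of $\mathbb R^{10(n+1)}$, and that point need not be physical.

For (R1), the fraction in (12) equals $N/D$, where $N$ is the determinant of the $4\times4$ matrix of (11). We need (13) to be nonzero and $N,D$ to have no common root. We also need the Laurent polynomials $(Q_L-Q_R)\det P$ and $\det P$ to be independent.

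Take $m=1$, and choose $g_{k-1},g_k$ so that $A_k=B_k=e_1$ at $q=0$. Then choose $S_{k-1},S_k$ so that
$$\mathcal K(\Sigma_k^L)=e_1z_k^T+z_ke_1^T+z_kz_k^T,\qquad \Sigma_k^R=0 .$$
With $c=\cos q_k$, we obtain
$$P=\begin{bmatrix}0&-\sin q_k\\-\sin q_k&2c\end{bmatrix},\qquad Q_L=1-\frac{2c}{c^2-1},\qquad Q_R=0,\qquad Q=c,$$
$$N=-c^2(c^2-1),\qquad D=(1+2c)(c^2-1)-2c .$$
The cubic $D$ does not vanish at $c=0,\pm1$, and $Q_L-Q_R$ is not constant, as required.

For (R2), choose $a_0\nparallel z_1$ and $b_n\nparallel z_n$. By (9) and (10), $u_2$ then varies with $q_1$ and $v_2$ varies with $q_n$. The tensors $S_1$ and $S_2$ add arbitrary complex constants to $\sigma_2^L$ and $\sigma_2^R$ without changing $u_2$ or $v_2$. Both pairs can thus be made independent.

For (R3), the two constants are set freely by $S_0$ and $S_n$, and the vectors $a_i$ are set freely by the $g_i$. If $a_1\nparallel z_1$ and $a_2\nparallel z_2$, then $\xi_1\cdot a_1$ and $\xi_1\cdot a_2$ are independent, since both are nonzero and only the second varies with $q_2$. At least one of them is therefore independent of the nonzero function $\xi_1\cdot z_n$. Keep the corresponding vector and set the rest of $a_1,\dots,a_{n-1}$ to zero. ∎

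### C. Global Uniqueness

The main result can now be stated. Primes refer to a second robot.

*Theorem 1:* Consider a regular robot with spatial geometry, and any second robot with $n$ joints. Suppose that $M'=M$ on a nonempty open set of postures. Then, after a constant rotation of the base frame of the second robot, the following hold in every posture.

1. The axis directions agree: $z_k'=z_k$ for all $k$.
2. The full inertias agree: $\Theta'=\Theta$, $H'=H$, $M_0'=M_0$ and $M_r'=M_r$. In particular, $\Omega'=\Omega$.
3. There are real constants $\lambda,\mu$ with $\lambda\mu=m/m'$ such that each $A_k'-\lambda A_k$ is a constant multiple of $z_k$, and
$$L_k'=\lambda A_k-\mu B_k/m+\mathbb Rz_k. \tag{15}$$

Consequently, every joint path produces the same attitude motion in the two robots. If points of their last bodies satisfy $x'(0)=\lambda x(0)$, then $x'(t)=\lambda x(t)$ for all $t$, and $J'=\lambda J$.

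*Proof:* By analyticity, $M'=M$ as rational functions of $\zeta_1,\dots,\zeta_n$. We proceed in six steps.

*Step 1 (the denominator).* The ring $\mathbb C[\zeta_1^{\pm1},\dots,\zeta_n^{\pm1}]$ has unique factorization. Let $D_0$ be a least common denominator of the entries of $M$. It divides both $D$ and $D'$, and so it does not vanish at any real posture.

Define the width of a Laurent polynomial in $\zeta_k$ as its largest exponent minus its smallest. Widths add under multiplication. When the other angles are set to zero, $D_0$ remains nonzero and must cancel the six poles in (R1). Thus $D_0$ has width at least six in every variable.

By Lemma 1, $D$ and $D'$ have exponents in $[-3,3]$. Each is therefore a monomial multiple of $D_0$, with extreme exponents exactly $\pm3$ in every variable. It follows that
$$D'=\kappa D\qquad\text{for a constant }\kappa>0. \tag{16}$$
In particular, (13) is nonzero on a dense set of postures for both robots. Applying (14) to both gives
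$$u_k'v_k'=u_kv_k\not\equiv0,\qquad k=1,\dots,n. \tag{17}$$

*Step 2 (the axis directions).* By (17), the function
$$F_k=\zeta_ku_kv_k=u_k\,(\xi_k\cdot B_k)$$
is the same for both robots. Let $l>k$ and turn joint $l$. Only the part $B_l$ of $B_k$ moves. By (9), the coefficients of $\zeta_l$ and $\zeta_l^{-1}$ in $F_k$ are
$$F_{kl}^+=\tfrac12u_kv_l\,(\xi_k\cdot\bar\xi_l),\qquad F_{kl}^-=\tfrac12u_k\bar v_l\,(\xi_k\cdot\xi_l). \tag{18}$$
On the dense set where $u_kv_l\ne0$, equation (10) gives
$$z_k\cdot z_l=\frac{|F_{kl}^+|-|F_{kl}^-|}{|F_{kl}^+|+|F_{kl}^-|}. \tag{19}$$

All inner products of the axis directions therefore agree. So do all triple products, because
$$\frac{\partial(z_i\cdot z_l)}{\partial q_k}=z_i\cdot(z_k\times z_l),\qquad i<k<l .$$
A proper rotation thus makes $z_k'=z_k$ at $q=0$, and hence in every posture. Corresponding bodies now have the same orientation relative to the base, and we take $\xi_k'=\xi_k$.

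*Step 3 (the virtual manipulator).* The two factors in (17) depend on disjoint sets of variables. Hence $u_k'=\lambda_ku_k$ and $v_k'=v_k/\lambda_k$ for nonzero complex constants $\lambda_k$. Equality of the coefficients (18) gives
$$(\lambda_k-\lambda_l)\,\xi_k\cdot\bar\xi_l\equiv0,\qquad(\lambda_k-\bar\lambda_l)\,\xi_k\cdot\xi_l\equiv0,\qquad k<l .$$
By (10), every pair satisfies $\lambda_k=\lambda_l$ or $\lambda_k=\bar\lambda_l$, and a nonparallel pair satisfies both. All the $\lambda_k$ are therefore equal to one real number $\lambda$.

It follows that $A_k'/\lambda-A_k=\epsilon_kz_k$ and $\lambda B_k'-B_k=\delta_kz_k$ for real scalars $\epsilon_k,\delta_k$. These scalars are constant. Indeed, $\epsilon_1z_1$ is fixed in body $0$. If $\epsilon_k$ is constant, then
$$\epsilon_{k+1}z_{k+1}=\epsilon_kz_k+a_k'/\lambda-a_k$$
is fixed in body $k$, so $\epsilon_{k+1}$ is constant. The same induction, starting from body $n$, applies to $\delta_k$. Together with (7), this proves assertion 3 with $\mu=m/(\lambda m')$.

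Furthermore,
$$\sum_{i<l}\big(a_i'b_l'^T-a_ib_l^T\big)=\sum_l\lambda\epsilon_l\,z_lb_l'^T+\sum_i\delta_{i+1}\,a_iz_{i+1}^T ,$$
and the same identity holds with every vector replaced by its velocity. Each product on the right consists of two vectors fixed in one body. By (8), there are real symmetric tensors $E_i$, fixed in body $i$, such that
$$\Sigma'-\Sigma=E:=\sum_iE_i,\qquad 2T'-2T=\sum_i\omega_i^T\mathcal K(E_i)\omega_i . \tag{20}$$
From here on, we represent the second robot in (5) and (6) by the data $a_i,b_i,S_i+E_i$, and we define $\sigma_k'^L,\sigma_k'^R$ from these data.

*Step 4 (the transverse second moments).* Comparing the coefficients (13) in (16), we obtain
$$\sigma_k'^L\sigma_k'^R=\kappa\,\sigma_k^L\sigma_k^R+(1-\kappa)\,u_k^2v_k^2 .$$
Take $k=2$. The left side is a function of $q_1$ times a function of $q_3,\dots,q_n$. By (R2), the right side has rank two with respect to this splitting of the variables unless $\kappa=1$. Therefore
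$$D'=D,\qquad \sigma_k'^L\sigma_k'^R=\sigma_k^L\sigma_k^R\quad\text{for all }k. \tag{21}$$
We next show that the two factors agree individually.

For $k=1$, the left factors are constants, and (21) reads
$$(\sigma_1^L-\sigma_1'^L)\,\xi_1^T\Sigma_1^R\xi_1=\sigma_1'^L\sum_{i\ge1}\xi_1^TE_i\xi_1 .$$
Compare the coefficients of $\zeta_n$. By (9), a tensor fixed in body $n$ contributes a constant multiple of $(\xi_1\cdot\bar\xi_n)(\xi_1\cdot z_n)$. The only other term that varies with $q_n$ is $2(\xi_1\cdot\tilde a)(\xi_1\cdot b_n)$, where $\tilde a=a_1+\dots+a_{n-1}$. It contributes $v_n(\xi_1\cdot\bar\xi_n)(\xi_1\cdot\tilde a)$. Since $\xi_1\cdot\bar\xi_n\not\equiv0$, we find
$$(\sigma_1^L-\sigma_1'^L)\,v_n\,(\xi_1\cdot\tilde a)=\text{const}\cdot(\xi_1\cdot z_n).$$
The constant $v_n$ is nonzero by (17). Condition (R3) thus gives $\sigma_1'^L=\sigma_1^L\ne0$, and (21) gives $\sigma_1'^R=\sigma_1^R$.

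For $k\ge2$, the terms of $\sigma_k^L$ proportional to $\zeta_1^{2}$ and $\zeta_1^{-2}$ come only from $S_0$. They are
$$\tfrac14\sigma_1^L(\bar\xi_k\cdot\xi_1)^2\qquad\text{and}\qquad\tfrac14\bar\sigma_1^L(\bar\xi_k\cdot\bar\xi_1)^2 .$$
They are the same for the two robots, and by (10) they do not both vanish. The right factors in (21) do not depend on $q_1$, so comparing these terms yields $\sigma_k'^R=\sigma_k^R$.

The analogous terms of $\sigma_k^R$ in $\zeta_n^{\pm2}$, together with $\sigma_n^R\ne0$, show that $\sigma_k^R\not\equiv0$. Hence $\sigma_k'^L=\sigma_k^L$ as well. Since the $E_i$ are real, we conclude that
$$\xi_k^TE\xi_k=\bar\xi_k^TE\bar\xi_k=0,\qquad k=1,\dots,n. \tag{22}$$

*Step 5 (the locked inertia).* Take a posture with three pairwise nonparallel axes. Their vectors $\xi_k,\bar\xi_k$ are six distinct points of the irreducible conic $\xi\cdot\xi=0$ in the complex projective plane. By Bézout's theorem, a quadratic form vanishing at more than four of its points is a multiple of $\xi\cdot\xi$. Thus (22) implies $E=\varepsilon I_3$ and $\Theta'=\Theta+2\varepsilon I_3$.

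The matrices $\Theta$ and $\Theta'$ are positive definite and have the same determinant by (21). This forces $\varepsilon=0$. Such postures are dense, so $E\equiv0$.

*Step 6 (the division of inertia across each joint).* Put
$$W_k=\sum_{i<k}E_i=-\sum_{i\ge k}E_i .$$
When joint $k$ alone turns, $W_k$ is fixed in both parts of the robot. It is therefore invariant under rotation about $z_k$, so
$$W_k=\tfrac12\gamma_kI_3+\tilde\gamma_kz_kz_k^T .$$
The coefficients are constant, by induction on $W_{k+1}=W_k+E_k$ as in Step 3.

We have $\omega^T\mathcal K(z_kz_k^T)\omega=|\omega\times z_k|^2$, which takes the same value for $\omega_{k-1}$ and $\omega_k$. Summation by parts in (20) then gives
$$2T'-2T=\sum_{k=1}^n\gamma_k\big(|\omega_{k-1}|^2-|\omega_k|^2\big).$$

Lock the joints other than $k$ at zero. The second robot has $Q_L'=Q_L+\gamma_k$, $Q_R'=Q_R-\gamma_k$ and $Q'=Q$. Equation (12) yields
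$$0=M_{r,kk}'-M_{r,kk}+\frac{\gamma_k\,(Q_R-Q_L-\gamma_k)}{Q_L+Q_R+2Q}.$$
The six poles in (R1) ensure that (13) is nonzero at this posture. By Lemma 1, the fraction tends to zero as $\zeta_k\to\infty$. Hence $M_{r,kk}'=M_{r,kk}$, and the fraction vanishes identically. Since $Q_L-Q_R$ is not constant, $\gamma_k=0$. Thus $T'=T$, which proves assertion 2.

Finally, (2) gives $R'(t)=R(t)$ along any joint path. By (7) and assertion 3, $\rho'-\lambda\rho$ is a vector fixed in body $n$. If it vanishes initially, it vanishes in every posture, and (4) gives the remaining claims. ∎

The next result shows that neither factor in (15) can be removed.

*Theorem 2:* For every robot and every $(\lambda,\mu)$ sufficiently close to $(1,1)$, there is a robot with the same $M$ and $\Omega$, with $A_k'=\lambda A_k$, and with the axes (15).

*Proof:* Keep $z_k$, $S_i$ and $M_r$ unchanged, and set $m_i'=m_i/(\lambda\mu)$. Place the joint points and barycenters so that
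$$p_{i+1}'-g_i'=\lambda(p_{i+1}-g_i),\qquad g_i'-p_i'=\mu(g_i-p_i).$$
Define the moment matrix of body $i$ by subtracting the added point masses from the augmented body with mass $m'$, centroid $g_i'$ and tensor $S_i$. This matrix is positive definite at $(\lambda,\mu)=(1,1)$, and hence also nearby.

We have $a_i'=\lambda a_i$ and $b_i'=b_i/\lambda$, so (5) is unchanged. Equation (7) gives (15). ∎

*Remark 1:* The robots in Theorem 2 have link vectors $\lambda(p_{i+1}-g_i)+\mu(g_i-p_i)$. For $\lambda\ne\mu$ they need not be similar to the original robot, although their end-effectors move similarly. The signed offsets $(p_l'-p_k')\cdot(z_k\times z_l)$ are linear in $(\lambda,\mu)$. Two known offsets with independent coefficients therefore fix the whole physical geometry, as well as the total mass.

*Remark 2:* Rescaling barycentric vectors is in the spirit of the dynamically equivalent manipulator of Liang, Xu and Bergerman [13]. Moving terms between neighboring bodies, as in Steps 3 and 6, corresponds to the inertial transfers of [11]. These constructions produce equivalent models. Theorem 1 supplies a converse when neither the geometry nor the base motion is known. Among related works, [14] learns kinematic parameters of fixed-base systems numerically from joint data, and [15] identifies a tool through contact and a wrist force sensor. Neither addresses uniqueness with an unmeasured floating base.

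*Remark 3:* Unknown friction that depends on $(q,\dot q)$ does not affect Theorem 1. It is internal to the system and does not change the coefficient of $\ddot q$ in (3). The theorem also has a qualitative form of stability. If candidate robots range over a compact set and their inertia matrices converge to $M$, then their reaction matrices converge to $\Omega$, up to rotation. This follows by applying the theorem to each limit point.

## IV. Adaptive Control

We now use Theorem 1 to control the system (2)–(4) from $q$, $\dot q$ and $\tau$ alone. In this section, measurements are exact, and there are no joint limits and no friction.

We fix the base frame by the axis directions at $q=0$. Its third vector is $z_1$. Its first vector points along the transverse component of the first $z_k$ that is not parallel to $z_1$. With this convention, the rotation in Theorem 1 is the identity.

### A. Probing and Observation

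Let $\mathcal V$ be the finite-dimensional space of real functions of $(q,\dot q)$ with trigonometric degree at most eleven in each angle and polynomial degree at most two in $\dot q$. Let $\varphi$ be a column of basis functions.

By analyticity, every open set contains finitely many points at which only the zero element of $\mathcal V$ vanishes simultaneously. Choose a smooth periodic curve $q_p$ such that $(q_p,\dot q_p)$ passes through these points. The curve depends only on $n$, and its amplitude can be arbitrarily small.

During probing, we use the nonlinear damping law (cf. [16])
$$\dot q_r=\dot q_p-\alpha(q-q_p),\qquad s=\dot q-\dot q_r,\qquad \tau=-K(t)(1+\psi^2)s, \tag{23}$$
where $\psi^2=|\ddot q_r|^2+|\dot q|^2|\dot q_r|^2$, $K(t)=K_0(1+t)$, and $\alpha,K_0>0$. Probing stops at the end $t_1$ of the first period for which
$$\int_0^{t_1}\varphi(q,\dot q)\varphi^T(q,\dot q)\,dt>0. \tag{24}$$

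As in energy-based identification [17], we record $e(t)=2\int_0^t\tau^T\dot q\,dt'$, so that no acceleration measurement is needed. At time $t_1$ we compute a nonzero pair $(\hat D,\hat U)$ satisfying the linear condition
$$\hat D(q(t))\,e(t)=\hat U(q(t),\dot q(t)),\qquad 0\le t\le t_1. \tag{25}$$
Here $\hat D$ has degree at most three in each angle. The function $\hat U$ has degree at most eight in each angle and at most two in $\dot q$. Such a pair is a null vector of a Gram matrix.

Let $\hat M$ be the matrix of the part of $\hat U/\hat D$ that is quadratic in $\dot q$. We select *any* robot whose joint-space inertia is $\hat M$. Integrating its equation (2) along the recorded joint path, starting from $t=0$, gives the attitude estimate $\hat R$.

By Theorem 2, position tracking also needs a unit of length. The task point must be specified as well. We provide these through the following data.

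*Assumption 1:* The initial position $x(0)$ and one nonzero component of the constant vector $A_1\times z_1$ are known.

The vector $A_1$ runs from the center of mass of the base to $p_1$ and is scaled by $m_0/m$. For a regular robot, $A_1\times z_1\ne0$ by (17). Dividing the model's component by the known one gives $\lambda$. We take the point of the model's last body that starts at $\lambda x(0)$, and divide its position and Jacobian by $\lambda$. This defines $\hat\rho$, $\hat J$ and $\hat x=\hat R\hat\rho$.

### B. Task-Space Tracking

We require the desired trajectory to remain in the path-independent workspace of [18], in the following sense.

*Assumption 2:* Radii $0<r_1<r_2$ are given such that the set $\{q:r_1\le|\rho(q)|\le r_2\}$ is nonempty and $J$ has rank three on it. The given $C^2$ trajectory $x_d$ satisfies $r_1\le|x_d|\le r_2$, and $\dot x_d,\ddot x_d$ are bounded.

After probing, we apply the computed torque of the model along a smooth joint path. This path starts from the current state and ends at rest with $r_1\le|\hat\rho|\le r_2$.

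We then choose a $C^2$ curve $x_c$ in the shell that starts at rest from $\hat x$ and coincides with $x_d$ after a finite time. Such a curve exists because the shell is the product of an interval and a sphere. We follow it with inverse Jacobian feedback and an inertia-based gain, as in [2] and [4]:
$$\dot q_r=\hat J^{+}\hat R^T\big[\dot x_c-\alpha(\hat x-x_c)\big],\qquad \tau=\hat M(\ddot q_r-\lambda_cs)+\hat C\dot q_r . \tag{26}$$
Here $s=\dot q-\dot q_r$, $\lambda_c>0$, $\hat J^+$ is the pseudoinverse, and $\hat C$ is computed from $\hat M$.

*Theorem 3:* Let the robot be regular with spatial geometry, and let its initial joint state be arbitrary. Under the standing conditions of this section, the following hold.

1. The time $t_1$ is finite, $\hat M=M$, and $\hat R(t)=R(t)$ for all $t\ge t_1$.
2. Under Assumption 1, $\hat J=J$ and $\hat x(t)=x(t)$ for all $t\ge t_1$.
3. Under Assumptions 1 and 2, $\dot q$ and $\tau$ are bounded, and $x(t)=x_d(t)$ after a finite time.

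*Proof:* By Property 1, $|M\ddot q_r+C\dot q_r|\le\vartheta\psi$ for some constant $\vartheta$. Under (23), the function $V=\frac12s^TMs$ satisfies
$$\dot V\le-K|s|^2-K\psi^2|s|^2+\vartheta\psi|s|\le-K|s|^2+\frac{\vartheta^2}{4K}.$$
Thus $s$ is bounded. Since $q-q_p$ is the output of a stable filter driven by $s$, there is no finite escape.

Suppose that probing never stops. The inequality then gives $s\to0$, so $q-q_p\to0$ and $\dot q-\dot q_p\to0$. The kernels of the matrices in (24) form a decreasing sequence of nonzero subspaces, so they contain a common nonzero vector. The corresponding element of $\mathcal V$ vanishes along the whole motion. Passing to the limit over periods, it also vanishes along $(q_p,\dot q_p)$. This contradicts the choice of $q_p$, so $t_1<\infty$.

The energy balance gives $e=\dot q^TM\dot q-e_0$ for a constant $e_0$. By Lemma 1 and Property 2, the pair consisting of $D$ and $U=D(\dot q^TM\dot q-e_0)$ solves (25). For any nonzero solution $(\hat D,\hat U)$, the function $\hat DU-\hat UD$ belongs to $\mathcal V$ and vanishes along the recorded motion. By (24), it vanishes identically. Hence $\hat D\not\equiv0$ and $\hat U/\hat D=U/D$, which gives $\hat M=M$.

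A robot with this inertia matrix exists, namely the true one. Theorem 1 applies to whichever robot is selected and proves assertions 1 and 2.

The model is now exact, so the computed torque executes the transfer exactly. Under (26),
$$\frac{d}{dt}\big(s^TMs\big)=-2\lambda_c\,s^TMs,\qquad \frac{d}{dt}(x-x_c)=-\alpha(x-x_c)+RJs. \tag{27}$$
Both $s$ and $x-x_c$ start at zero and therefore remain zero. Consequently $|\rho(q)|=|x_c|$ stays in $[r_1,r_2]$. The corresponding postures form a compact set modulo $2\pi$, on which $J^+$ and its derivatives are bounded. The solution thus exists for all time with bounded $\dot q$ and $\tau$. Since $x_c=x_d$ after a finite time, assertion 3 follows. ∎

*Remark 4:* The observer has a separation property analogous to that of [4]. The probing law (23) can be replaced by any joint servo that achieves $q-q_p\to0$ and $\dot q-\dot q_p\to0$, provided that its torques are recorded. After $t_1$, assertions 1 and 2 hold whatever controller is used. Any scheme based on $M$, $\Omega$, $J$, $R$ and $x$ can then be run from joint signals.

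## V. An Exceptional Example

Spatial geometry alone does not suffice for Theorem 1. Consider three concurrent axes with $z_1\perp z_2$ and $z_2\perp z_3$. Let the four bodies have their centers of mass at the common point and inertia tensors $\iota_iI_3$, and let $M_r=0$. With $\iota=\sum_i\iota_i$, equations (1)–(3) give
$$M_{kl}=\frac1\iota\Big(\sum_{i<k}\iota_i\Big)\Big(\sum_{i\ge l}\iota_i\Big)\,z_k\cdot z_l\quad(k\le l),\qquad \omega_0=-\frac1\iota\sum_k\Big(\sum_{i\ge k}\iota_i\Big)z_k\dot q_k .$$
The choices $(\iota_0,\dots,\iota_3)=(1,1,2,1)$ and $(1,2,1,1)$ both produce
$$M=\frac15\begin{bmatrix}4&0&z_1\cdot z_3\\0&6&0\\z_1\cdot z_3&0&4\end{bmatrix}.$$
No joint experiment can distinguish these two robots. Yet when joint 2 alone moves, the first base turns at the rate $-\frac35\dot q_2$ and the second at the rate $-\frac25\dot q_2$. Here $M$ has no poles in any $\zeta_k\ne0$, so (R1) fails.

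## VI. Conclusion and Discussion

We have considered free-floating revolute manipulators at zero momentum with unknown kinematics and dynamics. For every spatial geometry and almost every choice of inertias, the joint-space inertia matrix determines the attitude reaction exactly and the end-effector motion up to scale. The physical geometry retains exactly two free factors. In the ideal model, one signed length and the initial end-effector position are enough to replace the base and task-space sensors for tracking in a singularity-free shell.

These results concern the information contained in exact joint signals. We claim no computational efficiency: the space $\mathcal V$ grows exponentially with $n$, and selecting a model requires solving polynomial equations and inequalities. The attitude is obtained by integration, so errors in a noisy model can accumulate. Quantitative error bounds, nonzero angular momentum, and arms with only one or two axis directions are not covered here.

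## References

[1] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[2] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, no. 4, 1989.

[3] C. C. Cheah, C. Liu, and J.-J. E. Slotine, "Adaptive tracking control for robots with unknown kinematic and dynamic properties," *Int. J. Robot. Res.*, vol. 25, no. 3, 2006.

[4] H. Wang, "Adaptive control of robot manipulators with uncertain kinematics and dynamics," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017; arXiv:1403.5204.

[5] Y. Umetani and K. Yoshida, "Resolved motion rate control of space manipulators with generalized Jacobian matrix," *IEEE Trans. Robot. Autom.*, vol. 5, no. 3, 1989.

[6] Z. Vafa and S. Dubowsky, "The kinematics and dynamics of space manipulators: The virtual manipulator approach," *Int. J. Robot. Res.*, vol. 9, no. 4, 1990.

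[7] E. Papadopoulos and S. Dubowsky, "On the nature of control algorithms for free-floating space manipulators," *IEEE Trans. Robot. Autom.*, vol. 7, no. 6, 1991.

[8] H. Wang and Y. Xie, "Passivity based adaptive Jacobian tracking for free-floating space manipulators without using spacecraft acceleration," *Automatica*, vol. 45, no. 6, 2009.

[9] Y. Murotsu, K. Senda, M. Ozaki, and S. Tsujio, "Parameter identification of unknown object handled by free-flying space robot," *J. Guid. Control Dyn.*, vol. 17, no. 3, 1994.

[10] K. Ayusawa, G. Venture, and Y. Nakamura, "Identifiability and identification of inertial parameters using the underactuated base-link dynamics for legged multibody systems," *Int. J. Robot. Res.*, vol. 33, no. 3, 2014.

[11] P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, "A geometric characterization of observability in inertial parameter identification," arXiv:1711.03896.

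[12] J. Wittenburg, *Dynamics of Systems of Rigid Bodies*. Stuttgart: Teubner, 1977.

[13] B. Liang, Y. Xu, and M. Bergerman, "Mapping a space manipulator to a dynamically equivalent manipulator," *J. Dyn. Syst. Meas. Control*, vol. 120, no. 1, 1998.

[14] M. Lutter, J. Silberbauer, J. Watson, and J. Peters, "A differentiable Newton Euler algorithm for multi-body model learning," arXiv:2010.09802.

[15] C. G. Henshaw, "Force/torque-based kinematic adaptation for robotic manipulation tasks," arXiv:2608.21592.

[16] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. New York: Wiley, 1995.

[17] M. Gautier and W. Khalil, "On the identification of the inertial parameters of robots," in *Proc. IEEE Conf. Decision and Control*, 1988.

[18] E. Papadopoulos and S. Dubowsky, "Dynamic singularities in free-floating space manipulators," *J. Dyn. Syst. Meas. Control*, vol. 115, no. 1, 1993.
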